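\documentclass[11pt]{amsart}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newcommand{\cK}{\mathcal K}
\newcommand{\cJ}{\mathcal J}
\newcommand{\fm}{\mathfrak m}

\begin{document}
\title{Cycles of the accelerated rearrangement method\\ for two-phase composite optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Can momentum destroy the convergence of the rearrangement method even when every step is required to improve the objective? We show that it can. We construct a smooth planar domain on which the two-phase Poisson energy has exactly one stationary point, to which the classical method converges geometrically from every initial density. For an open set of initial densities, the accelerated method of Kao, Mohammadi, and Osting strictly increases the energy at every step, so its restarted variant never restarts. Yet the iterates approach a cycle of eight nonstationary densities. On Riemannian discs this occurs for every contrast between the phases. We also show that $1/2$ is the largest momentum that guarantees stationarity on all domains, and that a gradient restart test removes the failure.
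\end{abstract}
\maketitle

\section{Introduction}
In two-phase composite optimization, fixed amounts of two materials are arranged in a domain to optimize a quantity governed by a PDE. The rearrangement method (RM) alternates between solving the PDE and thresholding the derivative of the objective. Its convergence has been proved in one dimension \cite{KMO21}, for large volume constraints \cite{CMP}, and near local optimizers on the two-dimensional torus \cite{FM}.

Kao, Mohammadi, and Osting \cite{KMO} recently added Nesterov momentum to RM, together with a safeguard that resets the momentum whenever the objective fails to increase. They prove that, \emph{if infinitely many restarts occur}, accumulation points of the iterates at the restart times are stationary \cite[Theorem 2.1]{KMO}. Their experiments suggest that this hypothesis is mild. We ask what can happen when it fails. Can the method improve forever and never approach a stationary point?

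Cycles are known for momentum methods in finite dimensions, including the heavy-ball method \cite{LRP,GTD,FHDA,PT} and heavy-ball Frank--Wolfe \cite{OD}. It is also known that gradient restart may never be triggered \cite{BCLS}, although those examples are strongly convex and the iterates still converge. These constructions choose the objective to fit the orbit. Here the functional is fixed, the orbit starts from rest, and the objective must increase at each of infinitely many steps. We know of no earlier example of nonconvergence for the methods of \cite{KMO}.

\subsection*{Formulation of the problem and the methods.}
Let $\Omega$ be a smooth bounded domain in $\mathbb R^d$, or a smooth Riemannian disc, and let $0<f_-<\overline f<f_+$. Let $\mathcal B$ be the set of functions $f\colon\Omega\to[f_-,f_+]$ with mean $\overline f$. Let $\mathcal A\subset\mathcal B$ consist of those taking only the values $f_\pm$, with the $L^1$ topology. Write $K$ for the inverse of the Dirichlet Laplacian $-\Delta$. The extremal Poisson problem is
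\begin{equation}\label{e:P}
\max_{f\in\mathcal A}\ J(f),\qquad J(f)=\tfrac12\langle f,Kf\rangle .
\end{equation}
A point $\hat f\in\mathcal B$ is \emph{stationary} if $\langle J'(\hat f),f-\hat f\rangle\le0$ for all $f\in\mathcal B$. Given weights $\theta_k\in[0,1]$ and $f_{-1}=f_0\in\mathcal A$, consider
\begin{equation}\label{e:ARM}
f_{k+1}\in\arg\max_{f\in\mathcal A}\ \langle g_k,f\rangle,\qquad
g_k=J'(f_k)+\theta_k\bigl(J'(f_k)-J'(f_{k-1})\bigr).
\end{equation}
The choice $\theta_k=0$ is RM, and $\theta_k=k/(k+3)$ is the accelerated rearrangement method (ARM). The restarted method (RARM) accepts the proposed density $\tilde f_{k+1}$ only if $J(\tilde f_{k+1})>J(f_k)$. Otherwise it takes an RM step and restarts the sequence of weights.

\subsection*{Summary of results and outline.}
Our main result, Theorem \ref{t:main}, answers the question above. There is a smooth planar domain on which \eqref{e:P} has a unique stationary point and RM always converges to it, while RARM, from an open set of initial densities, never restarts and approaches a cycle of period eight. Thus the hypothesis of infinitely many restarts in \cite{KMO} can fail, and stationarity can fail with it. Theorem \ref{t:threshold} gives nonconvergence of \eqref{e:ARM} for every sequence of weights with limit greater than $1/2$.

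Section \ref{s:pos} contains two elementary complements. Stationarity holds if $\theta_k\le1/2$, by a Lyapunov argument of the kind used for inertial difference-of-convex algorithms \cite{OT}. It also holds if RARM uses the analogue of the gradient test of O'Donoghue and Cand\`es \cite{OC}.

In Section \ref{s:model} we find the required orbits in a finite-dimensional model with an arbitrary monotone nonlinearity. In Section \ref{s:persist} we show that they survive approximation. This needs derivative estimates, since the increments of the objective tend to zero. The main theorems follow in Section \ref{s:main} from the fact that \emph{every} such model can be approximated by Poisson problems, which we prove in Section \ref{s:domains}. Section \ref{s:disc} discusses open questions.

\section{Stationarity and cycling for the accelerated rearrangement method}
For $f\in\mathcal B$, the level sets of $Kf$ are null, because $-\Delta Kf>0$ \cite[Lemma 7.7]{GT}. Hence the stationary points of \eqref{e:P} lie in $\mathcal A$ and are the fixed points of RM. All elements of $\mathcal A$ have the same $L^2$ norm, so weak-$*$ convergence of iterates to a stationary point is strong.

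\subsection{Two conditions that ensure stationarity}\label{s:pos}

\begin{thm}[Small momentum or gradient restart]\label{t:pos}
Every weak-$*$ accumulation point of $\{f_k\}$ is stationary in each of the following cases.

(i) The iteration is \eqref{e:ARM} for problem \eqref{e:P}, and $\theta_k\le1/2$ for all large $k$.

(ii) The iteration is RARM with the acceptance test $\langle J'(f_k),\tilde f_{k+1}-f_k\rangle>0$. Here $J$ may be any convex differentiable functional on a convex $L^\infty$-neighborhood of $\mathcal B$ such that $J$ and $J'\colon\mathcal B\to L^1$ are sequentially weak-$*$ continuous on $\mathcal B$.
\end{thm}

\begin{proof}
(i) Put $d_k=f_k-f_{k-1}$ and $\|d\|^2=\langle d,Kd\rangle$. Since $\langle g_k,d_{k+1}\rangle\ge0$,
\[
J(f_{k+1})-J(f_k)\ge\tfrac12\|d_{k+1}\|^2-\theta_k\langle d_k,Kd_{k+1}\rangle .
\]
For large $k$, the bounded sequence $W_k=J(f_k)-\frac14\|d_k\|^2$ therefore satisfies
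\[
W_{k+1}-W_k\ge\tfrac{\theta_k}2\|d_{k+1}-d_k\|^2+\tfrac{1-2\theta_k}4\bigl(\|d_k\|^2+\|d_{k+1}\|^2\bigr)\ge\tfrac18\|d_{k+1}-d_k\|^2 .
\]
Thus $\|d_{k+1}-d_k\|\to0$, and $\|f_{k+N}-f_k-Nd_k\|\to0$ for each fixed $N$. As $\mathcal B$ is bounded, $\|d_k\|\to0$. If $f_k\overset*\rightharpoonup\hat f$ along a subsequence, then $g_{k-1}\to K\hat f$ in $L^2$. Now pass to the limit in $\langle g_{k-1},f-f_k\rangle\le0$, which holds for all $f\in\mathcal B$.

(ii) At every step, $J(f_{k+1})-J(f_k)\ge\langle J'(f_k),f_{k+1}-f_k\rangle\ge0$, so both quantities tend to zero. Let $(f_{k-2},f_{k-1},f_k)\overset*\rightharpoonup(v,v',\hat f)$ along a subsequence. Then $J(v')-J(v)=\langle J'(v),v'-v\rangle$. Hence $v'$ is an interior minimizer of $J-\langle J'(v),\cdot\rangle$, and $J'(v')=J'(v)$. Likewise $J'(\hat f)=J'(v')$. The function thresholded at step $k-1$ thus tends to $J'(\hat f)$ in $L^1$, and we conclude as before.
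\end{proof}

\subsection{Cycles in a finite-dimensional model}\label{s:model}
Fix an even $n\ge8$, and put $\alpha=2\pi/n$, $A=100$, and $C_0=4nA$. In our examples one phase is concentrated at $n$ sites, and $A+m^i$ is its amount at site $i\in\mathbb Z_n$. On $\mathbb R^n$ we use the maximum norm $|\cdot|$ and the shift $(Rm)^i=m^{i+1}$. Let $\Sigma=\{m: m^i\ge-A,\ \sum_i m^i=0\}$.

A \emph{response} is a continuous nondecreasing surjection $\phi\colon\mathbb R\to\mathbb R$. Its inverse $h$ is defined off a countable set. Put
\[
F(y)^i=\max\{\phi(y^i-c),-A\},\qquad E(m)=\sum_ie(m^i),\qquad e(s)=\int_0^s(t-h(t))\,dt,
\]
where $c$ is chosen so that $F(y)\in\Sigma$. All components are nonincreasing in $c$. Hence $F(y)$ does not depend on this choice and, for any other pair $(\tilde\phi,\tilde y)$,
\begin{equation}\label{e:cont}
|\tilde F(\tilde y)-F(y)|\le2\sum_i|\tilde\phi(\tilde y^i-c)-\phi(y^i-c)| .
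\end{equation}
In particular $F$ is continuous. If responses converge uniformly, so do the maps $F$, and so do the functions $E$ on $\Sigma$. The model iteration is
\[
m_{k+1}=F(y_k),\qquad y_k=m_k+\theta_k(m_k-m_{k-1}),\qquad m_{-1}=m_0 .
\]
Suppose that $\theta_k\to\theta$. We call $(\phi,m_0)$ a \emph{cycling pair} if $R^{-k}m_k$ tends to some $\bar m\ne0$ and, with $\bar y=\lim R^{-k}y_k$,
\begin{equation}\label{e:attr}
|F(y)-F(\bar y)|\le\tfrac14|y-\bar y|\qquad\text{for $y$ near $\bar y$.}
\end{equation}
Note that $F(\bar y)=R\bar m$.

Both of our examples begin with a ramp, which delays the orbit until $\theta_k$ is close to $\theta$. Let $\xi_j=73-72\cdot2^{-j}$, so that $\xi_1=37$ and $\xi_2=55$. Observe that $\xi_{j-1}<2\xi_j-\xi_{j+1}$. For a large $N$, we take $\phi$ odd, with slope one on $[\xi_N,\infty)$, and
\begin{equation}\label{e:ramp}
\phi=\xi_{j-1}\ \text{ on }[2\xi_j-\xi_{j+1},\xi_j]\quad(2\le j\le N),\qquad
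m_0^i=-m_0^{i+n/2}=\xi_{N-i}\quad(0\le i<n/2).
\end{equation}
By antisymmetry we may take $c=0$ along the orbits below, so the components evolve independently. Whatever the weights, each of the first $n/2$ components descends through the values $\xi_j$, one per step, until it reaches $37$.

\begin{lem}\label{l:eight}
Let $n=8$, $\theta_k=k/(k+3)$, and $\sigma=10^{-6}$. There is a cycling pair $(\phi_0,m_0)$ such that
\begin{equation}\label{e:good}
E(m_{k+1})>E(m_k)\ \text{ for all }k\ge0,\qquad \bar m=(10\sigma,-10,-14,-12,-10\sigma,10,14,12).
\end{equation}
Moreover, $0<\phi_0(y)/y<1$ for $y\ne0$, and $\phi_0$ is affine within distance $1/5$ of each point of $Y=\{0,\bar y^0,\dots,\bar y^7\}$. Its slope is $\sigma$ at $0$, $\bar y^3=-10$, and $\bar y^7=10$, and is zero at the other six points.
\end{lem}

\begin{proof}
Take $N=703$ in \eqref{e:ramp}, prescribe
\[
\begin{array}{c|ccccc}
y&[0,11.25]&[11.75,13.25]&[17.75,18.25]&[18.75,19.25]&[19.75,20.25]\\ \hline
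\phi_0(y)&\sigma y&10&12&13&14
\end{array}
\]
and interpolate linearly in the gaps. At the end of the ramp $1-\theta_k<1/200$. Each of the first four components then continues as follows, where $\circ$ denotes a number of modulus less than $12\sigma$:
\[
\begin{array}{c|rrrrrrrrrrrrl}
m&55&37&13&\circ&-10&-14&-12&\circ&10&14&12&\circ&\cdots\\ \hline
y&&19&-11&-13&-20&-18&-10&12&20&18&10&-12&\cdots
\end{array}
\]
Indeed, the error in the second row is at most $24/200+24\sigma<1/4$, and $\phi_0$ maps each $y$ to the next $m$. This gives the stated $\bar m$ and slopes, and \eqref{e:attr} follows from \eqref{e:cont}.

The function $e$ is even and strictly decreasing on $[0,\infty)$. The value $E(m_k)/2$ is the sum of $e$ over four consecutive entries of the first row, extended to the left by the ramp. Each step drops one entry and adds a new one. Up to and including the first appearance of $\circ$, the new entry has smaller modulus than the dropped one, so $E$ increases.

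The next three steps replace the moduli $55,37,13$ by $10,14,12$. Each gains at least $5$, since $h(s)-s\ge5$ a.e.\ on $(12,37)$. The change in the retained entry $\circ$ costs less than $144\sigma$.

From then on the moduli are $10$, $12$, $14$, and $\sigma|y|$, where $y$ is the value that produced $\circ$. At first $|y|>10.75$. Afterwards $|y|=12-2\theta_k<10.25$, which strictly decreases with $k$. Hence $E$ increases at every step.
\end{proof}

The next lemma uses a phase-shifted sinusoid, an idea found in \cite{SC,FHDA}; see also \cite{GTD,PT}.

\begin{lem}\label{l:cos}
If $\theta_k\to\theta\in(1/2,1]$, then for some $n$ there is a cycling pair with $F(\bar m)\ne\bar m$.
\end{lem}

\begin{proof}
Choose $n$ with $2\theta\cos\alpha>1$ and write $1+\theta-\theta\exp(-\mathrm i\alpha)=\varrho\exp(\mathrm i\beta)$. Then
\[
\varrho\sin(\beta-\alpha/2)=(2\theta\cos\alpha-1)\sin(\alpha/2)>0,\qquad \tan\beta\le\sin\alpha,\qquad \varrho^2\le1+2\alpha^2 .
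\]
Thus $\alpha/2<\beta<\alpha$ and $\varrho<2$. Define an odd nondecreasing step function by $\phi_*(\varrho\cos t)=\cos j\alpha$ for $|t-j\alpha|<\alpha/2$, $j\in\mathbb Z$, and by $\phi_*=1$ on $[\varrho,37]$. We have $\phi_*(1)=\cos\alpha$, because
\[
\varrho\cos(3\alpha/2)\le\exp(\alpha^2-9\alpha^2/8)<1\le\varrho\cos\beta<\varrho\cos(\alpha/2).
\]
With constant weight $\theta$, the scalar iteration for $\phi_*$ has the orbit
\[
55,\ 37,\ 1,\ -1,\ -1,\ -\cos\alpha,\ -\cos2\alpha,\ \dots
\]
Its extrapolated values are $37-18\theta$, $1-36\theta$, $-1-2\theta$, $-1$, and then $-\varrho\cos(j\alpha+\beta)$ for $j\ge1$. These form a finite set near which $\phi_*$ is locally constant. Replace the jumps by steep linear pieces away from this set, keeping oddness, and attach the ramp \eqref{e:ramp}. For large $N$, the weights $\theta_k$ produce exactly the same scalar orbit. By \eqref{e:cont}, $F$ is constant near $\bar y$. Finally, $\bar m$ has a component equal to $1$, and that component of $F(\bar m)$ is $\cos\alpha$.
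\end{proof}

\subsection{Persistence of cycles and of strict monotonicity}\label{s:persist}
We shall perturb a model twice, first to a smooth model and then to a PDE, so we use one notation for both. A \emph{scheme} has a measure space $(X,\fm)$, a convex set of functions called \emph{loads}, and a subset of \emph{states}. It has an update $T$ from loads to states, a positive linear operator $\cK$, an objective $\cJ$, and an affine map $M$ into $\mathbb R^n$. All of these respect a symmetry $R$ of order $n$. We require $\|\cK\rho\|_\infty\le C_0$ for every load $\rho$. The iteration is
\[
\chi_{k+1}=T\rho_k,\qquad\rho_k=\chi_k+\theta_k(\chi_k-\chi_{k-1}),\qquad\chi_{-1}=\chi_0 .
\]
Only two kinds of scheme occur.

\emph{Model schemes.} Here $X=\mathbb Z_n$ with counting measure, the states form $\Sigma$, and the loads are the vectors with $|y|\le3nA$. We take $T=F$, $\cJ=E$, and $\cK=M=\mathrm{id}$.

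\emph{Poisson schemes.} Here $X=\Omega$ is invariant under rotation by $\alpha$, and $R$ is composition with this rotation. A density is described by the indicator $\chi$ of one of its phases, and $\fm$ is the multiple of area for which $\int\chi\,d\fm=nA$. The operator $\cK$ is a positive multiple of $K$. It acts on measures through its kernel, a function $\rho$ being identified with $\rho\,\fm$. For a suitable affine function $b$ of $K1$, a positive multiple of $J$ has the form
\[
\cJ(\chi)=\int\bigl(b+\tfrac12\cK\chi\bigr)\chi\,d\fm+\text{const},
\]
and we are free to adjust the constant. We recover \eqref{e:ARM} by letting $T\rho$ be the indicator of a superlevel set of $b+\cK\rho$ of measure $nA$, with ties broken arbitrarily. There are disjoint sites $U_i$, which are rotations of each other, and $(M\rho)^i=\int_{U_i}\rho\,d\fm-A$. Put $U=\bigcup U_i$. For a small parameter $\tau$, the states are the indicators as above with $\int_{X\setminus U}\chi\,d\fm\le\tau$. The loads are defined by
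\begin{equation}\label{e:loads}
|\rho|\le2,\qquad\int|\rho|\,d\fm\le3nA,\qquad\int_{X\setminus U}|\rho|\,d\fm\le3\tau .
\end{equation}

A scheme is \emph{$\varepsilon$-close to $\phi$} if, for all loads and all ways of breaking ties,
\[
|MT\rho-F(M\rho)|\le\varepsilon,\qquad|\cJ(T\rho)-E(F(M\rho))|\le\varepsilon .
\]
An \emph{$\varepsilon$-orbit} of $(\phi,m_0)$ is an orbit of such a scheme with $|M\chi_0-m_0|\le2\varepsilon$ and $|\cJ(\chi_0)-E(m_0)|\le2\varepsilon$.

\begin{lem}\label{l:trap}
Let $(\phi,m_0)$ be a cycling pair. As $\varepsilon\to0$, we have $M\chi_k-m_k\to0$ and $\cJ(\chi_k)-E(m_k)\to0$, uniformly over $k$ and over all $\varepsilon$-orbits.
\end{lem}

\begin{proof}
On any finite range of $k$ this follows by continuity. Given a small $\delta>0$, choose $k_1$ so that $|m_k-R^k\bar m|$ and $|\theta_k-\theta|\,|\bar m-R^{-1}\bar m|$ are at most $\delta/2$ for $k\ge k_1-1$. Suppose that $k\ge k_1$ and $|M\chi_j-R^j\bar m|\le\delta$ for $j=k-1,k$. Then $|M\rho_k-R^k\bar y|\le7\delta/2$, and \eqref{e:attr} gives $|M\chi_{k+1}-R^{k+1}\bar m|\le7\delta/8+\varepsilon\le\delta$ for small $\varepsilon$. Induction proves the first claim. The second follows from the uniform continuity of $E$ on $\Sigma$.
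\end{proof}

For the rest of this subsection we use the setting of Lemma \ref{l:eight}, and put $\eta=\sigma^3$. A scheme is \emph{$\gamma$-regular} if the following holds both for $z=0$ and for $z=\bar y$. There are disjoint sets $Z_i\subset X$, and each load with $|M\rho-z|\le\gamma$ has a unique update and an associated positive measure $\lambda_\rho$, with these properties.

(R1) Let $\rho(t)$, $0\le t\le1$, be a line segment of such loads. Put $\zeta=\cK(\rho(1)-\rho(0))$ and let $\bar\zeta_t$ be its $\lambda_{\rho(t)}$-mean. Then
\[
\frac d{dt}\,(T\rho(t))\,\fm=(\zeta-\bar\zeta_t)\lambda_{\rho(t)},\qquad
\frac d{dt}\,\cJ(T\rho(t))=\int\cK\bigl(T\rho(t)-\rho(t)\bigr)\,(\zeta-\bar\zeta_t)\,d\lambda_{\rho(t)},
\]
where the first derivative is tested against continuous functions.

(R2) We have $\sum_i|\lambda_\rho(Z_i)-\phi_0'(z^i)|+\lambda_\rho(X\setminus\bigcup Z_i)\le\eta$ and $\|\cK\lambda_\rho\|_\infty\le10\sigma$.

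(R3) For arbitrary loads $\rho',\rho''$, we have $|\cK(\rho'-\rho'')-(M\rho'-M\rho'')^i|\le\eta$ on $Z_i$.

Integrating (R1) shows that, if $M\rho$ and $M\rho'$ are within $\gamma$ of $z$, then
\begin{equation}\label{e:lip}
\max\bigl\{\|\cK(T\rho'-T\rho)\|_\infty,\ \|T\rho'-T\rho\|_{L^1(\fm)}\bigr\}\le20\sigma\|\cK(\rho'-\rho)\|_\infty .
\end{equation}

\begin{lem}\label{l:mono}
Let $(\phi,m_0)$ be a cycling pair satisfying \eqref{e:good}, and let $\gamma>0$. If $\varepsilon$ is small enough, then along every $\varepsilon$-orbit in a $\gamma$-regular scheme, $\cJ(\chi_k)$ is strictly increasing and $R^{-k}\chi_k$ converges in $L^1(\fm)$ at rate $O(1/k)$.
\end{lem}

\begin{proof}
We may assume that $\gamma\le10^{-2}$ and that \eqref{e:attr} holds within distance $\gamma$. By Lemma \ref{l:trap}, there is $k_1$ such that, for all small $\varepsilon$ and all $k\ge k_1-1$,
\begin{equation}\label{e:near}
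|R^{-k}M\rho_k-\bar y|\le\gamma,\qquad|R^{-k}(M\chi_k-M\chi_{k-1})-(\bar m-R^{-1}\bar m)|\le\tfrac14 .
\end{equation}
For $k\ge k_1$, consider the segment from $R^{1-k}\rho_{k-1}$ to $R^{-k}\rho_k$. The updates of its endpoints are $R^{1-k}\chi_k$ and $R^{-k}\chi_{k+1}$. With $\omega_k=\theta_k-\theta_{k-1}=\frac3{(k+2)(k+3)}$, we have
\begin{equation}\label{e:diff}
\rho_k-R\rho_{k-1}=\omega_k(\chi_k-\chi_{k-1})+(1+\theta_{k-1})(\chi_k-R\chi_{k-1})-\theta_{k-1}(\chi_{k-1}-R\chi_{k-2}).
\end{equation}
By \eqref{e:lip}, the numbers $D_k=\|\cK(\chi_k-R\chi_{k-1})\|_\infty\le2C_0$ satisfy
\[
D_{k+1}\le20\sigma(2C_0\omega_k+2D_k+D_{k-1}).
\]
Compare them with the solution of the corresponding equality started from the values $2C_0$. Since $\omega_{k+1}/\omega_k\to1$, the ratio of that solution to $\omega_k$ tends to $40\sigma C_0/(1-60\sigma)<1/7$. Hence there is $k_2\ge k_1$, \emph{independent of the scheme and of $\varepsilon$}, such that $2D_k+D_{k-1}\le\omega_k/2$ for $k\ge k_2$. Then \eqref{e:lip} gives $\|\chi_{k+1}-R\chi_k\|_{L^1(\fm)}=O(k^{-2})$, which proves the convergence.

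Let $k\ge k_2$, and write $\lambda=\lambda_{\rho(t)}$ and $\psi=\cK(T\rho(t)-\rho(t))$ along the segment. By (R1),
\[
2\lambda(X)\frac d{dt}\cJ(T\rho(t))=\iint\bigl(\psi(x)-\psi(x')\bigr)\bigl(\zeta(x)-\zeta(x')\bigr)\,d\lambda(x)\,d\lambda(x').
\]
Components $3$ and $7$ of $F(\bar y)-\bar y$ are $\pm10(1-\sigma)$, and those of $\bar m-R^{-1}\bar m$ are $\pm2$, with the upper signs at $3$. By (R3), \eqref{e:near}, and \eqref{e:diff},
\[
|\psi\mp10|\le\tfrac1{10},\qquad|\zeta/\omega_k\mp2|\le1\qquad\text{on $Z_3$ and $Z_7$, respectively.}
\]
Everywhere, $|\psi|\le2C_0$ and $|\zeta|\le(2C_0+\frac12)\omega_k$. By (R2), pairs with one point in each of $Z_3$ and $Z_7$ contribute at least $75\sigma^2\omega_k$. Pairs within $Z_3$ or within $Z_7$ contribute at least $-\sigma^2\omega_k$. The remaining pairs have measure at most $6\sigma\eta$, and contribute at least $-24\sigma\eta C_0(4C_0+1)\omega_k\ge-\sigma^2\omega_k$. The derivative is positive, so $\cJ(\chi_{k+1})>\cJ(\chi_k)$.

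For the finitely many $k<k_2$, the same inequality follows from \eqref{e:good} and Lemma \ref{l:trap} after decreasing $\varepsilon$.
\end{proof}

For a smooth response with $\phi'>0$, and any $n$, a \emph{profile} is a smooth nondecreasing function $\hat h$ on $[-A,\infty)$ that equals $h$ on $[-A,nA]$ and equals $h_\infty:=h(nA)+3C_0$ on $[nA+1,\infty)$. Put $\mathcal L\hat h=((s+A)\hat h')'$. The last property in the next lemma will keep the holes of our planar domain away from the main interfaces.

\begin{lem}\label{l:smooth}
There is a smooth response $\phi$ with $\phi'>0$ such that:

(i) $(\phi,m_0)$ is a cycling pair satisfying \eqref{e:good}, and $0$ is the only fixed point of $F$;

(ii) $\phi=\phi_0$ on $Y$, and $|\phi'-\phi_0'|\le\eta/16$ within distance $1/8$ of $Y$;

(iii) for some profile, $\mathcal L\hat h$ equals its maximum throughout a neighborhood of $\phi(Y)$.
\end{lem}

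\begin{proof}
The values of $\phi_0$ on $Y$ are distinct. Hence $\phi_0$ can be approximated uniformly by smooth responses with positive derivative that satisfy (ii) with $\eta/32$ in place of $\eta/16$. Take one, choose a profile, and fix $\Lambda>\max\mathcal L\hat h$.

Near each $s_0\in\phi(Y)$ we make the following change. Let $g$ be $\Lambda-\mathcal L\hat h$ times a cutoff with values in $[0,1]$ that equals one near $s_0$ and has support of length $\delta$. On each side of $s_0$, add a combination of two fixed bumps supported away from $s_0$, so that $g$ is orthogonal on that side to $1$ and $\log(s+A)$. The coefficients are $O(\delta)$. The function
\[
v(s)=\int_{s_0}^s\log\frac{s+A}{t+A}\;g(t)\,dt
\]
is supported near $s_0$, vanishes at $s_0$, is $O(\delta)$ in $C^1$, and solves $\mathcal Lv=g$. For small $\delta$, adding $v$ to $h$ and $\hat h$ gives (iii), and preserves (ii) and $\phi'>0$.

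The model scheme of the resulting $\phi$ is $\frac1{16}$-regular, with $Z_i=\{i\}$ and $\lambda_y(\{i\})=\phi'(y^i-c)$. Indeed, $\sum\phi(z^i)=0$ implies $|c|\le|y-z|$, so (R2) follows from (ii). Implicit differentiation gives (R1), and (R3) is trivial.

If $\phi$ is close enough to $\phi_0$, Lemmas \ref{l:trap} and \ref{l:mono} show that its orbit has strictly increasing energy and that $R^{-k}m_k$ tends to some $m'$ near $\bar m$. By (ii) and \eqref{e:cont}, the new map $F$ satisfies $F(\bar y)=R\bar m$ and \eqref{e:attr}. Since $Rm'=F(2m'-R^{-1}m')$, we get $|m'-\bar m|\le\frac34|m'-\bar m|$, so $m'=\bar m$.

The inequality $0<\phi(y)/y<1$ persists, by (ii) near $0$ and by uniform closeness elsewhere. A nonzero fixed point of $F$ would have a positive component, which forces $c<0$, and a negative component, which forces $c>0$.
\end{proof}

\subsection{Nonconvergence for the extremal Poisson problem}\label{s:main}
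The following lemma is proved in Section \ref{s:domains}.

\begin{lem}\label{l:real}
Let $\phi$ be a smooth response with $\phi'>0$, and let $\varepsilon>0$. There is a Poisson scheme that is $\varepsilon$-close to $\phi$

(a) on a smooth bounded connected planar domain, for some $0<f_-<f_+$;

(b) on the disc with a smooth conformal metric, for any prescribed $0<f_-<f_+$.

\noindent In these schemes, stationary points are states, $\fm(U_i)\ge2A$, and $\int_{X\setminus U}T\rho\,d\fm<\tau$. For the response of Lemma \ref{l:smooth}, the schemes can be chosen $\gamma$-regular with $\gamma$ independent of $\varepsilon$.
\end{lem}

For our cycling pairs, these schemes have a nonempty open set of initial densities that generate $\varepsilon$-orbits. To see this, choose $|y|<A$ with $F(y)=m_0$. Let $\rho$ be constant on each $U_i$ and zero elsewhere, with $M\rho=y$. Every admissible indicator sufficiently close to $T\rho$ in $L^1$ will do.

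\begin{thm}[RARM can cycle without restarting]\label{t:main}
There are a smooth bounded connected domain $\Omega\subset\mathbb R^2$, invariant under the rotation $R$ by $\pi/4$, and constants $0<f_-<\overline f<f_+$ with the following properties.

(i) Problem \eqref{e:P} has exactly one stationary point $f^*$. For every $f_0\in\mathcal A$, RM converges geometrically to $f^*$ in $L^1$.

(ii) For every $f_0$ in a nonempty open subset of $\mathcal A$, the ARM iterates satisfy $J(f_{k+1})>J(f_k)$ for all $k\ge0$. Hence RARM never restarts and has the same iterates.

(iii) These iterates satisfy $\|f_k-R^k\hat f\|_{L^1}=O(1/k)$, where the eight rotations of $\hat f\in\mathcal A$ are distinct and none is stationary.

\noindent For any prescribed $0<f_-<f_+$, the same holds on the disc with a suitable smooth conformal metric and a suitable $\overline f$.
\end{thm}

\begin{proof}
Apply Lemma \ref{l:real} to the response of Lemma \ref{l:smooth}, with $\varepsilon$ small.

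A stationary point is a state with $T\chi=\chi$, so $|M\chi-F(M\chi)|\le\varepsilon$. Since $0$ is the only fixed point of $F$, compactness gives $|M\chi|<\gamma$ for small $\varepsilon$. By \eqref{e:lip} with $z=0$, there is at most one stationary point. Theorem \ref{t:pos}(i), with $\theta_k=0$, shows that it exists and that every RM orbit converges to it in $L^1$. The estimate \eqref{e:lip} eventually applies along this orbit and gives a geometric rate. This proves (i).

Lemma \ref{l:mono} gives (ii) and the convergence in (iii). By Lemma \ref{l:trap}, the limit $\hat\chi$ has $M\hat\chi$ close to $\bar m$. Its rotations are therefore distinct and differ from the $R$-invariant stationary point.
\end{proof}

\begin{thm}[The bound $1/2$ is sharp]\label{t:threshold}
Let $\theta_k\in[0,1]$ converge to a limit greater than $1/2$. There are an instance of \eqref{e:P} on a smooth bounded connected planar domain and a nonempty open set of initial densities for which \eqref{e:ARM} does not converge weak-$*$ and has no stationary accumulation point. On Riemannian discs, $f_-$ and $f_+$ may be prescribed.
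\end{thm}

\begin{proof}
Approximate the response of Lemma \ref{l:cos} uniformly by smooth ones with positive derivative. Lemma \ref{l:real} then provides Poisson schemes that are $\varepsilon$-close to it, for every $\varepsilon$. By Lemma \ref{l:trap}, $\limsup_k|M\chi_k-R^k\bar m|$ is as small as we like. Since $R\bar m\ne\bar m$ and $M$ is weak-$*$ continuous, the iterates do not converge. A stationary accumulation point would satisfy $|M\chi-F(M\chi)|\le\varepsilon$ with $M\chi$ close to a shift of $\bar m$. For small $\varepsilon$, this contradicts $F(\bar m)\ne\bar m$.
\end{proof}

\section{Construction of the Domains}\label{s:domains}
In this section we prove Lemma \ref{l:real}. Let $B$ be the unit disc and $G$ its Dirichlet Green operator, whose kernel satisfies $0\le2\pi G(x,x')\le\log(2/|x-x'|)$. Put $p_i=\frac12(\cos i\alpha,\sin i\alpha)$ and $L=\log(1/\tau)$. Each site will have diameter of order $\tau$ and center $p_i$. Because the kernel is logarithmic, the potential of a load is then nearly constant on each site and is determined by the mass there.

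\subsection{A problem with an absorption term}\label{s:abs}
Fix a profile $\hat h$, taking the one in Lemma \ref{l:smooth}(iii) when it applies, and let $\kappa=1/(4\max\mathcal L\hat h)>0$. Put
\[
s_i(x)=\frac{|x-p_i|^2}{\tau^2}-A,\qquad U_i=\{s_i<nA+1\},\qquad d\fm=\frac{dx}{\pi\tau^2},
\]
so that $\fm\{s_i<s\}=A+s$. Let $v_0$ be smooth and radial, with $0\le v_0\le1$, $v_0=0$ for $|x|\le3/4$, and $v_0=1$ near $\partial B$. Then $Gv_0$ equals its maximum $\bar w>0$ for $|x|\le3/4$. Define
\[
w=Gv_0+\kappa\tau^2\sum_i\bigl(h_\infty-\hat h(s_i)\bigr),\qquad
\mu=\frac{1+\Delta w}{w}=\frac{1-v_0-4\kappa\sum_i(\mathcal L\hat h)(s_i)}{w}.
\]
For small $\tau$, the function $\mu$ is smooth, nonnegative, compactly supported in $B$, and bounded independently of $\tau$. The Dirichlet resolvent $K_\mu=(-\Delta+\mu)^{-1}$ satisfies $K_\mu1=w$. We first use $K_\mu$ in place of $K$, with
\begin{equation}\label{e:norm}
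f_-=1,\qquad f_+=1+\frac{2\kappa}L,\qquad\cK=\frac2{\tau^2L}K_\mu,\qquad b=\frac{K_\mu1-\bar w}{\kappa\tau^2}-h_\infty .
\end{equation}
Then $K_\mu(1+2\kappa\rho/L)=\bar w+\kappa\tau^2(h_\infty+b+\cK\rho)$. Also $b=-\hat h(s_i)$ on $U_i$, and $b\le-h_\infty$ off $U$.

Uniformly over loads, as $\tau\to0$,
\begin{equation}\label{e:green}
\|\cK\rho\|_\infty\le3nA+o(1),\qquad|\cK\rho-A-(M\rho)^i|+\tau|\nabla\cK\rho|=o(1)\quad\text{on }U_i .
\end{equation}
To prove this, note that $|K_\mu\rho|\le G|\rho|$ and
\begin{equation}\label{e:log}
\frac1L\int\log\frac2{|x-x'|}\,|\rho|\,d\fm\le\int|\rho|\,d\fm+\frac1L\int\log^+\frac{2\tau}{|x-x'|}\,|\rho|\,d\fm .
\end{equation}
The last term is $O(1/L)$. This gives the first estimate, and shows that the part of $\rho$ outside $U$ contributes $o(1)$ to $\cK\rho$. Next, $G\rho-K_\mu\rho=G(\mu K_\mu\rho)$ has $C^1$ norm at most $C\|G|\rho|\|_{L^4}=O(\tau^2)$, so we may replace $K_\mu$ by $G$. For $x\in U_i$, the kernel $2\pi G(x,x')$ is $L+\log(\tau/|x-x'|)+O(1)$ on $U_i$ and $O(1)$ on the other sites. Finally, $|\nabla G\rho|\le C\int|\rho|\,|x-x'|^{-1}dx'=O(\tau)$. This proves \eqref{e:green}.

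We have $b+\cK\rho\ge-h(nA)-C_0$ on the discs $\{s_i\le nA\}$, and $b+\cK\rho\le-h(nA)-2C_0$ off $U$. Hence $T\rho$ is supported in $U$. This uses only the first two conditions in \eqref{e:loads}, so stationary points are states.

Let $y=M\rho$ and write the threshold as $A+c$. By \eqref{e:green}, the selected part of $U_i$ lies between the two discs $\{\hat h(s_i)<y^i-c\pm o(1)\}$. Its measure is at most $nA$, so only the range where $\hat h=h$ matters, and this measure is $A+\max\{\phi(y^i-c),-A\}+o(1)$. By the volume constraint and monotonicity in $c$, it equals $A+m^i+o(1)$, where $m=F(y)$. Consequently
\begin{equation}\label{e:close}
MT\rho=m+o(1),\qquad\cJ(T\rho)=\sum_i\Bigl(\tfrac12(A+m^i)^2-\int_{-A}^{m^i}h\Bigr)+\text{const}+o(1)=E(m)+o(1),
\end{equation}
for the appropriate constant in $\cJ$.

\subsection{A perforated planar domain}\label{s:holes}
We now fix $\tau$ and replace $\mu$ by small Dirichlet holes. This device is classical \cite{CM,DM}. We need pointwise estimates, so we give a direct argument. Constants in this subsection may depend on $\tau$.

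For small $\ell$, take a maximal rotation-invariant $3\ell$-separated subset of $\overline B$. Its Voronoi cells $Q_p$ in $B$ have diameter $O(\ell)$, so $q_p=\int_{Q_p}\mu\,dx\le C\ell^2$. Let $P$ be the set of points with $q_p\ge\ell^3$, and put
\[
r_p=\ell\exp(-2\pi/q_p),\qquad\Omega=B\setminus\bigcup_{p\in P}\overline B(p,r_p),\qquad S=\bigcup_{p\in P}B(p,\ell^4).
\]
The domain $\Omega$ is smooth, connected, and invariant under rotation by $\alpha$.

\begin{lem}\label{l:holes}
Let $\frac12\le v\le2$ on $B$, and extend $u=Kv$ by zero to the holes. Uniformly in $v$, as $\ell\to0$:

(i) $u=K_\mu v+o(1)$ uniformly on $B\setminus S$, and $u\le K_\mu v+o(1)$ on $B$;

(ii) for some $c_1>0$, we have $\partial_ru\ge c_1\ell^3/r$ whenever $p\in P$ and $r_p<r=|x-p|<\ell^4$.
\end{lem}

\begin{proof}
We have $0\le u\le Gv\le1/2$ and $u=G(v-\sum\nu_p)$, where $\nu_p$ is a positive measure on the closed hole at $p$. Test this equation with $\varphi_p=\min\{1,\frac{q_p}{2\pi}\log^+(\ell/|x-p|)\}$. If $\bar u_p$ is the mean of $u$ on $\partial B(p,\ell)$, the mass of $\nu_p$ is
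\begin{equation}\label{e:charge}
|\nu_p|=q_p\bar u_p+\int v\varphi_p\,dx,\qquad0\le\int v\varphi_p\,dx\le C\ell^4 .
\end{equation}
In particular $|\nu_p|\le C\ell^2$.

Along any sequence $\ell\to0$, pass to a subsequence with $v\overset*\rightharpoonup v_*$ and $\sum\nu_p\rightharpoonup\nu$. The measure $\nu$ has a bounded density. For $x\notin S$, the holes within distance $\delta$ of $x$ contribute at most $C\delta^2\log(1/\delta)+C\ell^2\log(1/\ell)$ to $G(\sum\nu_p)(x)$. Truncating the kernel therefore shows that $u-u_*\to0$ uniformly off $S$, where $u_*=G(v_*-\nu)$. The discarded cells carry $\mu$-mass $O(\ell)$, so \eqref{e:charge} gives $\nu=\mu u_*$. Thus $u_*=K_\mu v_*$, which is also the uniform limit of $K_\mu v$. The upper bound in $S$ follows from $\Delta u\ge-2$ and the maximum principle. This proves (i).

Since $K_\mu v\ge w/2$, part (i) and \eqref{e:charge} give $|\nu_p|\ge\ell^3/C$. In complex notation, $\operatorname{Re}\frac{x-p}{x-x'}\ge\frac12$ when $|x'-p|<|x-p|$. Hence the singular part of $-G\nu_p$ has radial derivative at least $|\nu_p|/(4\pi r)$. All other terms in $\nabla u$ are bounded, because $\sum_{p'\ne p}\ell^2/|p-p'|\le C$. As $\ell^3/r\ge1/\ell$, this proves (ii).
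\end{proof}

Define $\cK$ and $b$ by \eqref{e:norm} with $K$ in place of $K_\mu$, and apply the lemma with $v=1$ and $v=1+2\kappa\rho/L$. The functions $b$ and $\cK\rho$ remain bounded and change by $o(1)$ off $S$. Their sum increases by at most $o(1)$ anywhere, and $\fm(S)\to0$. Also $|K\rho|\le G|\rho|$, so $\|\cK\rho\|_\infty\le C_0$. Hence $T\rho$ is still supported in $U$, stationary points are still states, and \eqref{e:close} still holds. Here and in the next subsection, $o(1)$ refers to letting first $\ell\to0$ and then $\tau\to0$. This proves Lemma \ref{l:real}(a), except for regularity.

\subsection{Regularity of the thresholding step}\label{s:reg}
Let $\phi$ be as in Lemma \ref{l:smooth} and let $z\in\{0,\bar y\}$. Choose $\delta>0$ so that $\mathcal L\hat h(s)$ is maximal and $|h(s)-z^i|\le1/8$ whenever $|s-\phi(z^i)|\le2\delta$. Choose $\gamma>0$ with $|h(\phi(z^i)\pm\delta)-z^i|\ge5\gamma$ for all $i$. These choices depend only on $\phi$. Let $Z_i$ be the annulus $\{|s_i-\phi(z^i)|\le\delta\}$.

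Near $Z_i$ we have $\mu=0$. For small $\ell$ there are no holes there, and $Kv-K_\mu v$ is harmonic. The convergence in Lemma \ref{l:holes}(i) is thus in $C^1(Z_i)$, so \eqref{e:green} holds on $Z_i$. This gives (R3).

Let $|M\rho-z|\le\gamma$ and $g=b+\cK\rho$. The volume constraint gives $|c|\le\gamma+o(1)$, so the level set $\Gamma=\{g=A+c\}$ lies in $S\cup\bigcup Z_i$. It is a compact subset of $\Omega$, since it corresponds to a level of $K(1+2\kappa\rho/L)$ close to $\bar w$. In polar coordinates $(r,\vartheta)$ about $p_i$,
\[
\partial_rg=-\frac{2r}{\tau^2}\bigl(h'(s_i)+o(1)\bigr)\quad\text{on }Z_i .
\]
Together with Lemma \ref{l:holes}(ii), this shows that $\nabla g\ne0$ on $\Gamma$. Therefore $T\rho$ is unique. Let $\lambda_\rho$ be arclength on $\Gamma$, multiplied by the density of $\fm$ and divided by $|\nabla g|$.

The implicit function theorem gives the first formula in (R1), where $\bar\zeta_t$ is the derivative of the threshold. The second formula follows because $\cJ'(\chi)=b+\cK\chi$, the function $g$ is constant on $\Gamma$, and $\zeta-\bar\zeta_t$ has mean zero.

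It remains to check (R2). The set $\Gamma\cap Z_i$ is a full polar graph, on which
\[
d\lambda_\rho=\frac{r\,d\vartheta}{\pi\tau^2|\partial_rg|}=\Bigl(\frac1{h'(s_i)}+o(1)\Bigr)\frac{d\vartheta}{2\pi}.
\]
By Lemma \ref{l:smooth}(ii), $|\lambda_\rho(Z_i)-\phi_0'(z^i)|\le\eta/16+o(1)$. For potentials we use
\[
\cK\lambda(x)\le\frac1L\int\log\frac2{|x-x'|}\,d\lambda(x'),\qquad|x-x'|\ge r(x')\,|\sin(\vartheta(x')-\vartheta(x))| .
\]
Since $r$ is of order $\tau$ on $Z_i$, this graph has potential at most $(1+o(1))\lambda_\rho(Z_i)$.

In $B(p,\ell^4)$, Lemma \ref{l:holes}(ii) shows that $\Gamma$ meets each ray from $p$ at most once, with $d\lambda_\rho\le C_\tau r^2\ell^{-3}d\vartheta$. The mass and the potential of this part are at most $C_\tau\ell^5\log(1/\ell)$. There are $O(\ell^{-2})$ holes, so their total contribution tends to zero. Since $\sum_i\phi_0'(z^i)\le8\sigma$, this proves (R2) and completes the proof of Lemma \ref{l:real}(a).

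\subsection{A Riemannian disc with prescribed contrast}
Given $0<f_-<f_+$, we now let $\chi$ indicate the light phase, so that $f=f_+-(f_+-f_-)\chi$. If $\fm$ is the area measure of a conformal metric on $B$, then $Kv=G(v\fm)$. With $\kappa=1-f_-/f_+$, we take
\[
\cK=\frac{2\pi}LK,\qquad b=\text{const}-\frac{\cK1}\kappa .
\]
Put $t_i=\log(|x-p_i|/\tau)$, $s_i=\phi(-t_i)$, and $U_i=\{-A<s_i<nA\}$. Let $t_-=-h(nA)-3C_0$ and $t_+=-h(-A)+3C_0$. We choose $\fm=\fm_1+\fm_2$, with both parts smooth and invariant under rotation by $\alpha$, as follows.
\begin{itemize}
\item The measure $\fm_1$ consists of one radial bump of mass $\kappa L$ in each core $\{t_i<t_-\}$, with density at most $CL\tau^{-2}$.
\item The measure $\fm_2$ has positive density at most $C\tau^{-2}$ on $\overline B$. On $U_i$ it is radial, with $\fm_2(U_i\cap\{s_i<s\})=A+s$. Also $\fm_2(B\setminus U)\le\tau/2$.
\end{itemize}

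By the Cauchy--Schwarz inequality, the last term in \eqref{e:log} is now $O(L^{-1/2})$. The cores are at distance of order $\tau$ from $U$. Thus the proof of \eqref{e:green} applies, and its estimate for the values of $\cK\rho$ holds on all of $\{t_i\le t_+\}$. In the same way, $\frac{2\pi}LG\fm_2$ equals $(n+1)A+o(1)$ on $\{t_i\le t_+\}$, is at most $(n+1)A+o(1)$ everywhere, and has gradient $o(1/\tau)$.

Outside the cores, the mean value property gives $\frac{2\pi}{\kappa L}G\fm_1=\sum_j2\pi G(\cdot,p_j)$. For a suitable constant, it follows that
\[
|b-t_i|+\tau|\nabla(b-t_i)|=o(1)\quad\text{on }\{t_-\le t_i\le t_+\}.
\]
Applying the maximum principle to $G\fm_1$, we also get $b\le t_-+o(1)$ in the cores, and $b\ge t_+-o(1)$ where all $t_i\ge t_+$. So $b+\cK\rho$ is smaller in the cores than anywhere on $U$, and larger in the outer region than anywhere on $U$.

In particular, $T\rho$ vanishes on the cores and $\int_{B\setminus U}T\rho\,d\fm\le\tau/2$. This again uses only the first two conditions in \eqref{e:loads}, so stationary points are states. On $U_i$ we have $t_i=-h(s_i)$, and \eqref{e:close} follows as before, with annuli in place of discs.

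For regularity, choose $\gamma$ and $Z_i$ as in Section \ref{s:reg}. The estimates above confine the level set to $\bigcup Z_i$. In each $Z_i$ it is a regular polar graph with $d\lambda_\rho=(1/h'(s_i)+o(1))\,d\vartheta/2\pi$. The argument of Section \ref{s:reg}, now without holes, gives (R1)--(R3). This proves Lemma \ref{l:real}(b). \qed

\section{Discussion and Future Directions}\label{s:disc}
Strict improvement of the objective does not ensure that an accelerated rearrangement method approaches a stationary point, even for the Poisson problem with a single stationary point. In our example the energy is constant on the limiting cycle, by symmetry. The slow growth of $\theta_k$ supplies a small gain at each step, and this is enough to pass the restart test forever. The test in Theorem \ref{t:pos}(ii) excludes nonstationary accumulation points, and evaluating it requires no additional PDE solve.

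The examples are geometrically extreme, and they are consistent with the good performance reported in \cite{KMO}. The planar domains have many holes and contrast close to one, while the examples with arbitrary contrast are curved. We do not know whether cycles occur on convex or simply connected planar domains, or what the largest safe momentum is for Euclidean domains at a fixed contrast. It would also be interesting to find the corresponding threshold for the weighted eigenvalue problem, where the objective is not quadratic.

\end{document}
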